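# The Price of Obliviousness in Multiprocessor Scheduling under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiprocessor scheduling under uncertainty, $n$ unit-time jobs with precedence constraints are run on unreliable machines, and the objective is the expected makespan. An *oblivious* schedule fixes all its assignments in advance. For independent jobs, the best oblivious schedule is known to lose a factor of $\Theta(\log n)$ against the best adaptive one in the worst case. We ask whether precedence constraints can raise this price.

We show that they can nearly square it. We construct instances of depth $2^{O((\log\log n)^3)}$ on which every oblivious schedule loses a factor of $\Omega(\log^2 n/(\log\log n)^2)$. We also prove that every instance of depth $D$ has an oblivious schedule that loses only $O(\log^2 n\log^2(2D))$; this is an existence result. Thus, for dags of depth at most $2^{(\log\log n)^c}$ with $c>3$ fixed, the worst-case price is $\log^2 n$ up to powers of $\log\log n$. For unrestricted depth, the exponent of $\log n$ lies between 2 and 4.

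## 1 Introduction

Malewicz [11] introduced the following model of grid computing and project management. There are $n$ unit-time jobs, $m$ machines, and a directed acyclic graph (dag) of dependencies. When machine $i$ spends a step on job $j$, it succeeds with probability $p_{ij}$. Several machines may try one job at once, and the goal is to minimize the expected makespan. Following Lin and Rajaraman [10], we call this problem SUU.

An optimal schedule reacts to every success and failure. In contrast, the schedules that Lin and Rajaraman compute for chains, trees and forests are *oblivious*: each machine receives its entire timetable before the execution begins, and nobody has to replan. We call the ratio between the best oblivious and the best adaptive expected makespan the *price of obliviousness*. It limits every algorithm that outputs a timetable, whatever its running time.

One source of this price is easy to see. Take one machine and $n$ independent jobs, each with success probability $1/2$. An adaptive schedule needs $2n$ steps on average. A timetable cannot know which jobs will be unlucky, so it must reserve $\Omega(\log n)$ steps for most of them. For independent jobs this is the worst case [1].

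It is tempting to expect the same answer for every dag. One would replace the random durations by their means, schedule the resulting deterministic instance optimally, and repeat each step $O(\log n)$ times. We show that this expectation is false. Besides insuring against bad luck, a timetable must forgo good luck. The second loss can be almost as large as the first, and the two multiply.

### 1.1 Our results

The *depth* $D$ of an instance is the largest number of jobs on a chain.

- Our main result is a family of instances whose price of obliviousness is $\Omega(\log^2 n/(\log\log n)^2)$ (§4). They have depth $2^{O((\log\log n)^3)}$ and at most $n$ machines, and each job can be completed by only one machine. The bound needs no complexity assumption.
- For every dag and any number of machines, the price is $O(\log^2 n\log^2(2D))$ (§3). At the depth of our instances, the two bounds therefore agree up to powers of $\log\log n$. The proof starts from an optimal adaptive schedule and is not a polynomial-time algorithm.

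The lower bound has a consequence that does not mention oblivious schedules.

- Removing the uncertainty can make a project much slower. In our instances, replacing each job's random processing time by its mean increases the optimal makespan by a factor of $\Omega(\log n/(\log\log n)^2)$ (Corollary 4.7).

### 1.2 Related work

Lin and Rajaraman [10] gave the first approximation algorithms for SUU. Their oblivious schedules are within $O(\log m\log n\log(n+m)/\log\log(n+m))$ of the adaptive optimum for disjoint chains, and within a further $O(\log n)$ factor for directed forests. Crutchfield, Dzunic, Fineman, Karger and Scott [1] obtained an oblivious $O(\log n)$-approximation for independent jobs. Their improved schedules for chains and forests are adaptive. We use the notion of mass and the replication step from [10], and the threshold description of an execution from [1]. The published polylogarithmic upper bounds that we know of stop at forests, and we know of no earlier lower bound on the price beyond $\Omega(\log n)$.

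The price of obliviousness is an adaptivity gap in the sense of Dean, Goemans and Vondrák [3]. Such gaps have been studied for independent stochastic jobs on identical machines; see [13]. When jobs do not compete for machines, the makespan is convex in the durations, so using mean durations can only underestimate it. This fact is classical in the PERT literature [6]. Corollary 4.7 shows how badly it can fail when machines are shared.

Our lower bound instances are stochastic versions of unique-machine precedence scheduling [2]. Guruswami, Ren and Tang [7] prove that the deterministic problem is hard to approximate. They attach machines to hyperedges, and they amplify their gap by a hypergraph composition of Erdős and Lovász [4]. The bundles of §4.2 are formed by the same composition. The new ingredient is the template of §4.1, which turns one early success among many jobs into a speedup of almost two.

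Our upper bound uses antithetic sampling [8] and a multiscale form of random delays [9]. The moment calculation in Lemma 3.1 follows Feige's analysis of bandwidth through volume-respecting embeddings [5]; see also Rao [12].

## 2 Schedules, executions, and mass

We first fix definitions (§2.1). We then show that two executions of an optimal schedule contain enough work for every job (§2.2). Logarithms are to base 2, and $n\ge2$.

### 2.1 Schedules

We write $j\prec j'$ if $j$ must be completed before $j'$. A job is *eligible* once all its predecessors are complete. Step $t$ occupies the time interval $[t-1,t]$. An *attempt* is one step of work by a machine $i$ on an eligible, unfinished job $j$. It succeeds with probability $p_{ij}$, independently of all other attempts. Every job has some $p_{ij}>0$.

A *schedule* assigns each machine to at most one job in each step, possibly depending on the history. Let $T^{\rm OPT}$ be the minimum expected makespan. Since this is a finite Markov decision problem, the minimum is attained by a *regimen*, whose assignment depends only on the set of unfinished jobs.

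**Definition 2.1.** A schedule is **oblivious** if its assignment depends only on the step number. A machine assigned to an ineligible or finished job idles. We write $T^{\rm OBL}$ for the infimum of the expected makespan over oblivious schedules. The **price of obliviousness** is $T^{\rm OBL}/T^{\rm OPT}$.

Choosing an oblivious schedule at random cannot improve on $T^{\rm OBL}$.

### 2.2 Mass

The *mass* of a set of assignments or attempts is the sum of their values $p_{ij}$. The next definition adapts the problem AccuMass-C of [10] to arbitrary dags.

**Definition 2.2.** A **mass schedule** is a finite oblivious schedule with two properties. Every job is assigned mass at least $1/4$. If $j\prec j'$, then all steps in which $j$ is assigned come before all steps in which $j'$ is assigned. The minimum length of a mass schedule is $T^{\rm MASS}$.

**Proposition 2.1.** $T^{\rm OBL}=O(\log n)\cdot T^{\rm MASS}$.

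*Proof.* Repeat each step of a mass schedule $\lceil4\ln(2n)\rceil$ times, and call the result a pass. Consider a job whose predecessors are complete when its first step in the pass arrives. It survives the pass with probability at most $1/(2n)$. Hence, from any state, a pass completes all jobs with probability at least $1/2$. If we repeat the pass forever, at most two passes are needed in expectation. ∎

**Theorem 2.2.** Every instance has two complete executions, with makespans $T_1+T_2\le2T^{\rm OPT}$, such that the attempts on each job have mass at least $1/2$ in at least one of them.

*Proof.* Draw independent thresholds $\xi_j$ uniformly from $(0,1)$. Run an optimal regimen, and declare $j$ complete at the first step at which $1-\prod(1-p_{ij})\ge\xi_j$. The product is over all attempts on $j$ so far. As observed in [1], this generates an execution with the correct distribution. Since $\sum p_{ij}\ge1-\prod(1-p_{ij})$, job $j$ receives mass at least $\xi_j$.

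Generate a second execution from the thresholds $1-\xi_j$. Both executions have expected makespan $T^{\rm OPT}$, so $T_1+T_2\le2T^{\rm OPT}$ for some choice of $\xi$. For every $j$ we have $\max\{\xi_j,1-\xi_j\}\ge1/2$. ∎

## 3 Oblivious schedules for arbitrary dags

The executions of Theorem 2.2 may order the jobs very differently, so simply interleaving them need not give a mass schedule. We instead place the attempts in a three-dimensional grid and sweep the grid in a random monotone order. In this section $\ell=\lfloor\log D\rfloor+1$, and distances are in the maximum norm.

### 3.1 A random sweep

**Lemma 3.1.** There is a random function $h:\{1,\dots,D\}^3\to[0,O(D\ell)]$ with the following properties.

1. If $x\le y$ coordinatewise and $x\ne y$, then $h(y)\ge h(x)+1$.
2. Let $P$ be a multiset of grid points with at most $b$ points in each plane orthogonal to some fixed coordinate axis. Fix a grid point $x_0$, and let $X$ count the $x\in P$ with $|h(x)-h(x_0)|<1$. Then $\Pr[X>68b\ell\nu]\le2^{-\nu}$ for every integer $\nu\ge1$.

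*Proof.* For $0\le s<\ell$ and $g\in2^s\mathbb Z^3$, define the tent $\varphi_{s,g}(x)=\max\{0,2^s-\|x-g\|\}$. With independent coefficients $U_{s,g}$ uniform in $[0,1]$, put
$$h(x)=(16\ell+1)(x^{(1)}+x^{(2)}+x^{(3)})+\sum_{s,g}U_{s,g}\,\varphi_{s,g}(x).$$
At most 8 tents of each scale are nonzero at a point, which gives the bound on the range. A unit move changes at most $16\ell$ tents, each by at most 1. This proves the first property.

For the second, fix $x_1,\dots,x_\nu\in P$, and let $d_i$ be the distance from $x_i$ to $\{x_0,\dots,x_{i-1}\}$. If $d_i\ge1$, some tent is at least $d_i/8$ at $x_i$ and vanishes at all earlier points. For $d_i=1$, take $\varphi_{0,x_i}$. Otherwise choose $s$ with $2^{s+1}\le d_i<2^{s+2}$, and take a center $g$ nearest to $x_i$.

The chosen tents are distinct. Reveal all other coefficients first, and then the chosen ones in order of $i$. Given the earlier coefficients, the event $|h(x_i)-h(x_0)|<1$ confines the coefficient chosen for $x_i$ to an interval of length at most $16/d_i$. Therefore
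$$\Pr\big[\,|h(x_i)-h(x_0)|<1\text{ for all }i\,\big]\le\prod_{i=1}^{\nu}\frac{17}{1+d_i}.$$
For any grid point $x'$, the assumption on $P$ gives $\sum_{x\in P}1/(1+\|x-x'\|)\le2b\ell$. So, with the earlier points fixed, the $i$th factor sums over $x_i$ to at most $34b\ell i$. Summing over $x_\nu,\dots,x_1$ in this order gives $\mathbb E[X^\nu]\le(34b\ell\nu)^\nu$. Markov's inequality completes the proof. ∎

### 3.2 Merging two executions

**Theorem 3.2.** Every instance of depth $D$ satisfies
$$T^{\rm MASS}=O(\log n\log^2(2D))\,T^{\rm OPT}\quad\text{and}\quad T^{\rm OBL}=O(\log^2n\log^2(2D))\,T^{\rm OPT}.$$

*Proof.* Take the executions of Theorem 2.2, and let $b=\lceil\max\{T_1,T_2\}/D\rceil$. Since $T_1\ge D$, we have $bD=O(T^{\rm OPT})$. Let $C_j^1$ and $C_j^2$ be the completion steps of $j$ in the two executions. Let $D_j$ be the largest number of jobs on a chain ending at $j$.

For each job, select its attempts from one execution in which they have mass at least $1/2$. Place a selected attempt on $j$ at step $t$ at the point
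$$(\lceil t/b\rceil,\lceil C^2_j/b\rceil,D_j)\qquad\text{or}\qquad(\lceil C^1_j/b\rceil,\lceil t/b\rceil,D_j),$$
according as it comes from the first or the second execution. The *slot* of an attempt placed at $x$ is $\lfloor h(x)\rfloor$.

Suppose $j\prec j'$. In both executions, every attempt on $j'$ follows the completion of $j$. Hence every point of $j'$ dominates every point of $j$, strictly in the third coordinate. By Lemma 3.1, all slots of $j$ precede all slots of $j'$.

Let $\nu=\lceil\log(4n)\rceil$ and $K=68b\ell\nu$. Discard an attempt if its slot contains more than $K$ selected attempts of the same machine and the same execution. The attempts of one machine in one execution satisfy the assumption of Lemma 3.1, so each attempt is discarded with probability at most $1/(4n)$. By Markov's inequality, a job loses more than half of its mass with probability at most $1/(2n)$. Thus, for some $h$, every job keeps mass at least $1/4$.

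Give each slot $2K$ steps, in which every machine is assigned its remaining attempts from that slot. This is a mass schedule of length $O(D\ell K)=O(\ell^2\log n)\,T^{\rm OPT}$. The second bound follows from Proposition 2.1. ∎

## 4 Dags that need adaptivity

We first build a template in which good luck is worth a factor of almost two (§4.1). We then compose it with itself $k$ times (§4.2). Finally, we show that an oblivious schedule loses all $k$ factors, in addition to the logarithmic cost of bad luck (§4.3).

Throughout, $k$ is a sufficiently large integer, and
$$\delta=1/k,\quad\Lambda=16^k,\quad N=\Lambda^2,\quad\rho=3k^2N,\quad r=\rho^{k+1},$$
$$\Delta=6kr,\quad L=\Lambda^2r,\quad M=2kL,\quad E=2kM,\quad T=E+2M.$$
For $1\le s\le k$, let $w_s=6\rho^s$. Note that $Nw_s\le r$ and $T=(1+\delta)E$.

### 4.1 A template

The template $H$ is a partially ordered set of *cells* and *gates*, together with a symmetric *conflict* relation on the cells. Cells will become subinstances, and conflicting cells will share machines. Gates will become single jobs with a small success probability.

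The *clock* is a chain of cells labeled $1,\dots,T$. For each *stage* $e\in\{0,\dots,E\}$ there are *lanes* $b=0,\dots,N$ and *selectors* $s=1,\dots,k$. Each lane and each selector is a chain of $M$ cells labeled $e+r+1,\dots,e+r+M$. The other precedence constraints are as follows.

- Each lane has its own gate. The gate precedes the lane's first cell, and follows clock cell $e$ if $e>0$.
- Lane cell $y$ precedes clock cell $y+L+1$.
- Cell $z$ of selector $s$ follows clock cell $z-1$ and precedes clock cell $z+Nw_s+1$.

There are two kinds of conflict.

- **(C1)** Lane cell $y$ conflicts with clock cell $x$ if $0<x-y<L$.
- **(C2)** Within a stage, cell $y$ of lane $b$ conflicts with cell $z$ of selector $s$ if $|z-y-L+bw_s|<w_s$.

The template has $|H|=2^{O(k^2)}$ elements.

Informally, a lane avoids conflict with the clock if it keeps up with the clock or trails it by $L$. A selector's lag behind the clock names one lane, which cannot trail by $L$ without conflict. So one lane must keep up, and any lane will do. This is easy to arrange if some gate finishes early and we can see which one.

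**Lemma 4.1.** For each stage $e$, suppose that the gates start after round $e$, that the gate of some lane $a_e$ finishes within $r$ rounds, and that all gates finish within $L$ rounds. Then the following timetable of $T$ rounds respects the precedence constraints and never puts conflicting cells in the same round.

- Clock cell $x$ runs in round $x$.
- Cell $y$ of lane $a_e$ runs in round $y$. Cell $y$ of any other lane runs in round $y+L$.
- Cell $z$ of selector $s$ runs in round $z+a_ew_s$.

The value $a_e$ is not needed before round $e+r+1$.

*Proof.* The precedence constraints and the last assertion are immediate from the labels. For cells in the same round, the difference in (C1) is $0$ or $L$. The expression inside the absolute value in (C2) is $-L$ if $b=a_e$, and $(b-a_e)w_s$ otherwise. So there is no conflict. ∎

We next show that almost twice as much time is needed if no gate finishes early, even when time can be shared.

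**Definition 4.1.** A **slow run** of $H$ takes place in continuous time. Each cell needs one unit of work. It receives this work at a piecewise constant rate in $[0,1]$, and only after its predecessors are complete. The rates of two conflicting cells sum to at most 1. Each gate finishes at least $\Delta$ time units after its predecessors, or after time 0 if it has none.

**Lemma 4.2.** Every slow run has length at least $2(1-13\delta)T$.

*Proof.* Let $C(x)$ be the completion time of clock cell $x$, with $C(0)=0$. We show that every stage $e$ has an integer $e'\in(e,e+M]$ with
$$C(e')-C(e)\ge\frac{2(e'-e)}{1+12\delta}.$$
Starting at $0$ and applying this until the index exceeds $E$ gives $C(T)\ge2E/(1+12\delta)\ge2(1-13\delta)T$.

Suppose that some stage $e$ has no such $e'$. We consider only this stage and the clock. Subtract $e$ from all labels and $C(e)$ from all times.

Define the *position* of a chain as the label of its first cell, minus one, plus the work done on the chain. Its slope is the rate of the *current cell*, whose label is $\lfloor\text{position}\rfloor+1$. Let $c$, $y_b$ and $z_s$ be the positions of the clock, lane $b$ and selector $s$. Then $c(0)=0$.

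Applying our supposition to the current clock cell gives
$$2c(t)\ge(1+12\delta)t-2\qquad\text{for }0\le t\le C(M).\tag{1}$$
While $r\le c\le M$, the precedence constraints give
$$c-y_b\le L+1\qquad\text{and}\qquad-1\le c-z_s\le Nw_s+1.\tag{2}$$

Let $Y=\max_by_b$. No lane moves before time $\Delta$, so $Y(\Delta)=r$. Since $C(M)\ge M>\Delta$, inequality (1) gives $c(\Delta)-Y(\Delta)>2$. Let $\sigma$ be the first time in $[\Delta,C(M)]$ at which $c-Y=2$. If there is no such time, let $\sigma=C(M)$. Then (2) holds throughout $[\Delta,\sigma]$.

**Claim 4.3.** On $[\Delta,\sigma]$, the function $c+Y$ rises by at most $(1+11\delta)(\sigma-\Delta)+r$.

*Proof of Claim.* Put $u=L+1-(c-Y)$. This function is nonnegative and 1-Lipschitz. The $k$ ranges $(\delta\rho^s,\,3kN\rho^s]$, for $1\le s\le k$, are disjoint. Fix $s$ such that $u$ spends at most $\delta(\sigma-\Delta)$ of the time in $[\Delta,\sigma]$ in the $s$th range. Write $B=\rho^s$ and $P=kNB$. Call a time *low* if $u\le\delta B$, and *middle* if $\delta B<u\le3P$.

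Cut $[\Delta,\sigma]$ into intervals of length $P$ and a remainder shorter than $P\le r$. On the remainder, $c+Y$ rises by at most its length plus $r$. Now consider a full interval $I$, and let $\mu$ be the measure of its middle times. It suffices to show that $c+Y$ rises on $I$ by at most $(1+9\delta)P+2\mu$.

*Case 1: $u\ge2$ throughout $I$.* Then $2\le c-Y\le L-1$. By (C1), the current clock cell conflicts with the current cell of every lane at position $Y$. Hence $c+Y$ has slope at most 1.

*Case 2: $u<2$ somewhere in $I$.* That time is low. Moreover $u\le P+2$ on $I$, so every time in $I$ is low or middle. Cover the low times by *blocks*: repeatedly start a block of length $B$ at the first uncovered low time, truncating it at the end of $I$. There are at most $P/B$ blocks of positive length.

At the start of a block, every lane satisfies
$$L+1-\delta B\le c-y_b\le L+1.$$
By (2), and since $w_s=6B$, some $b\in\{0,\dots,N\}$ satisfies $|c-z_s-bw_s|\le3B$ at that time. For this $b$, the quantity $|z_s-y_b-L+bw_s|$ is at most $4B$ at the start of the block and at most $5B$ throughout it. Replacing positions by current labels changes it by less than 1.

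By (C2), lane $b$ and selector $s$ are therefore in conflict throughout the block, and $y_b+z_s$ rises by at most the block's length. Also, $c-y_b$ rises by at most $\delta B$, by (2). So $c+z_s$ rises by at most the block's length plus $\delta B$.

Times outside the blocks are middle, and there $c+z_s$ has slope at most 2. Thus $c+z_s$ rises on $I$ by at most $(1+\delta)P+\mu$. By (2), $c-z_s$ rises by at most $Nw_s+2\le7\delta P$. Finally, all times in $I$ after the last low time are middle, so $u$ ends at a value at most $\delta B+\mu\le\delta P+\mu$. This also bounds the rise of $u$. Since
$$c+Y=(c+z_s)+(c-z_s)+u-L-1,$$
adding the three estimates proves the claim. ∎

We have $c(\Delta)+Y(\Delta)\le\Delta+r$, so the claim gives $c(\sigma)+Y(\sigma)\le(1+11\delta)\sigma+2r$. Subtracting this from (1) yields
$$c(\sigma)-Y(\sigma)\ge\delta\sigma-2r-2.$$
Since $\delta\sigma\ge\delta\Delta=6r$, the right side exceeds 2. Hence $\sigma=C(M)\ge M$. But then the right side is at least $2L-2r-2>L+1$, contradicting (2). ∎

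### 4.2 Composing the template

Set
$$\zeta=k^22^k,\quad Z=2^\zeta,\quad A=2^{k+5},\quad q=\frac1{12k|H|},\quad R=k\lceil\log(1/q)\rceil.$$
Define the nominal lengths $\tau_0=4\Lambda A$ and $\tau_i=RT\tau_{i-1}$.

**Units.** A unit of level 0 is called an *atom*; its jobs are described below. A unit of level $i\ge1$ consists of $R$ copies of $H$ in series, with every element of one copy preceding every element of the next. Each cell is replaced by a fresh unit of level $i-1$, called a *subunit*. Each gate is replaced by one job with a private machine and success probability
$$p_i=\frac1{\Lambda r\tau_{i-1}}.$$
Whenever one element precedes another, all jobs of the first precede all jobs of the second. Our instance is a single unit of level $k$.

**Bundles.** A bundle is a set of atoms. The only bundle of an atom $a$ is $\{a\}$. A higher unit has two kinds of bundles:

- the bundles of its subunits;
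- all unions $Q\cup Q'$, where $Q$ and $Q'$ are bundles of subunits that occupy conflicting cells in one copy of $H$.

**Machines and jobs.** Each bundle of the whole instance owns $Z$ machines. An atom consists of $A$ *layers* in series. For each machine of each bundle containing the atom, every layer has $\Lambda$ jobs that succeed on that machine with probability $1/2$. All success probabilities not specified are zero.

**Size.** If a unit of level $i$ has $\beta_i$ bundles, then $\beta_0=1$ and $\beta_i\le R|H|^2\beta_{i-1}^2$. Hence $\log\beta_k\le2^k\log(R|H|^2)=O(\zeta)$. The number of atoms, the number of gates, and $\tau_k$ are all $2^{O(k^3)}$. It follows that $Z\le m\le n\le2^{O(\zeta)}$, so
$$\log n=\Theta(k^22^k).\tag{3}$$

**Lemma 4.4.** The instance has $T^{\rm OPT}\le\tau_k+1$ and depth at most $\tau_k$.

*Proof.* We plan to run each unit of level $i$ in $\tau_i$ steps. In an atom, each layer gets $4\Lambda$ steps, during which every machine works through its $\Lambda$ jobs. In a higher unit, each copy of $H$ follows Lemma 4.1, with rounds of $\tau_{i-1}$ steps. The gates of stage $e$ are attempted in every step after round $e$, and $a_e$ is a lane whose gate finishes first.

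By induction and Lemma 4.1, two atoms of one bundle are never run at the same time. So no machine is needed twice in a step. The plan can fail in three ways.

- A machine does not finish its jobs in a layer. By Hoeffding's inequality, this has probability at most $\exp(-\Lambda/2)$.
- No gate of a stage finishes within $r$ rounds. This has probability at most $\exp(-Np_ir\tau_{i-1})=\exp(-\Lambda)$.
- A gate does not finish within $L$ rounds. This has probability at most $\exp(-p_iL\tau_{i-1})=\exp(-\Lambda)$.

There are at most $3n$ such events. If one occurs, we finish the jobs one at a time in topological order. This takes expected time at most $n\Lambda r\tau_k=2^{O(\zeta)}$. As $\zeta=o(\Lambda)$, failures add less than 1 to the expected makespan.

With positive probability all jobs finish within $\tau_k$ steps, which bounds the depth. ∎

### 4.3 The cost of an oblivious schedule

Fix an oblivious schedule. We may assume that it finishes with probability 1. We generate its execution by tossing an independent coin in advance for each machine, job and step.

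We first measure the machine time that the schedule reserves for each unit. Divide time into *frames* of $W=2^k\Lambda\zeta$ steps. A bundle has $ZW$ machine steps in each frame. For an atom $a$, let $\lambda_a(t)$ be the minimum, over the bundles $Q\ni a$ of the instance, of the fraction of $Q$'s machine steps that are assigned to jobs of $a$ in the frame containing $t$. Then $\sum_{a\in Q}\lambda_a(t)\le1$ for every bundle $Q$.

For a unit $U$ of level $i$, define
$$\kappa_U(t)=2^{i-k}+\max_{Q\text{ a bundle of }U}\ \sum_{a\in Q}\lambda_a(t).$$
These functions are not random, because the schedule is oblivious. They satisfy $2^{-k}\le\kappa_U\le2$. If $V$ is a subunit of $U$, and $V'$ is a subunit in conflict with $V$, then
$$\kappa_V\le\kappa_U\qquad\text{and}\qquad\kappa_V+\kappa_{V'}\le\kappa_U.\tag{4}$$

The *lifetime* of a unit, layer, gate or copy of $H$ starts when its last outside predecessor finishes, or at time 0 if it has none. It ends when its own last job finishes. The starting time is determined by the coins of jobs outside it. The *cost* of a unit $U$ is the integral of $\kappa_U$ over its lifetime. Let
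$$\Gamma_i=\frac{\zeta}{32}\,(2-28\delta)^i\,\tau_i.$$

**Lemma 4.5.** Let $U$ be a unit of level $i$. Conditioned on the coins of all jobs outside $U$, the cost of $U$ is less than $\Gamma_i$ with probability at most $q$.

*Proof.* We use induction on $i$.

*Atoms.* Consider a layer of an atom $a$ and a bundle $Q\ni a$. The layer has $Z\Lambda$ jobs on the machines of $Q$. Given the layer's starting time, the subsequent assignments to these jobs are fixed. As long as the machines of $Q$ have had fewer than $Z\Lambda\zeta/4$ such assignments, at least half of the jobs have had at most $\zeta/2$ each. The probability that the layer finishes this early is at most
$$(1-Z^{-1/2})^{Z\Lambda/2}\le\exp(-\sqrt Z).$$
We have $A\beta_k\exp(-\sqrt Z)\le q$. So, with probability at least $1-q$, every layer of $a$ receives at least $Z\Lambda\zeta/4$ assignments from every bundle containing $a$ during its lifetime. Assume that this happens.

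A frame then contains the entire lifetimes of at most $4W\lambda_a/(\Lambda\zeta)=2^{k+2}\lambda_a$ layers. Hence at most $2^{k+2}\lambda_a+1\le2^{k+2}\kappa_a$ layers finish in it. At most two frames partly overlap the lifetime of $a$, and they account for at most $2^{k+4}=A/2$ layers. The values of $\kappa_a$ on the frames inside the lifetime therefore sum to at least 4. The cost is at least $4W=\Gamma_0$.

*One copy of the template.* Let $i\ge1$, and consider one copy of $H$ in $U$. Condition on all coins outside this copy, which fixes its starting time $t_0$. Call the copy *cheap* if the integral of $\kappa_U$ over its lifetime is less than $2(1-13\delta)T\Gamma_{i-1}$. We show that this has probability at most $\delta/6$.

Define a deterministic *reference run* of the copy, beginning at $t_0$. Every element starts as soon as its predecessors finish. A subunit $V$ lasts until the integral of $\kappa_V$ from its start reaches $\Gamma_{i-1}$. A gate lasts exactly $G=2^k\Delta\Gamma_{i-1}$.

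Measure time in the reference run by
$$\theta(t)=\frac1{\Gamma_{i-1}}\int_{t_0}^t\kappa_U.$$
In this time scale, a subunit $V$ receives one unit of work at rate $\kappa_V/\kappa_U$, and a gate lasts at least $\Delta$. By (4), this is a slow run. By Lemma 4.2, the reference run ends at a time $t^*$ with $\theta(t^*)\ge2(1-13\delta)T$.

Trace back from the last element to finish. This gives a chain $v_1\prec\dots\prec v_d$ and times $t_0<t_1<\dots<t_d=t^*$ such that $v_l$ occupies $[t_{l-1},t_l]$ in the reference run. *This chain does not depend on the coins inside the copy.*

The chain has few gates. A path from a gate of stage $e$ enters the clock at a label greater than $e+L$, and its clock labels only increase afterwards. The stages of successive gates on the chain thus differ by more than $L$, and there are at most $E/L+1=4k^2+1$ gates.

In the actual execution, a gate has lifetime shorter than $G$ with probability at most
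$$p_iG\le4^kk\zeta/\Lambda=k^32^{-k}.$$
By induction, a subunit has cost less than $\Gamma_{i-1}$ with probability at most $q$. The probability that either happens somewhere on the chain is at most
$$(4k^2+1)k^32^{-k}+|H|q\le\delta/6.$$
Suppose that neither happens. If $v_l$ actually starts no earlier than $t_{l-1}$, then it finishes no earlier than $t_l$; for a subunit $V$, this uses $\kappa_V>0$. By induction along the chain, the copy finishes no earlier than $t^*$, so it is not cheap.

*The whole unit.* Each of the $R$ copies is cheap with probability at most $\delta/6$, whatever happened in the earlier copies. The probability that at least $\delta R$ copies are cheap is at most
$$\binom R{\delta R}(\delta/6)^{\delta R}\le2^{-\delta R}\le q.$$
Otherwise the cost of $U$ is at least $(1-\delta)R\cdot2(1-13\delta)T\Gamma_{i-1}\ge\Gamma_i$. ∎

**Theorem 4.6.** For every sufficiently large $n$, there is an SUU instance with $n$ jobs, at most $n$ machines, and depth $2^{O((\log\log n)^3)}$, in which each job can be completed by only one machine, such that
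$$\frac{T^{\rm OBL}}{T^{\rm OPT}}=\Omega\!\left(\frac{\log^2n}{(\log\log n)^2}\right).$$

*Proof.* The cost of the whole instance is at most twice its makespan. By Lemma 4.5, every oblivious schedule has expected makespan at least
$$\frac{(1-q)\Gamma_k}{2}\ge\frac{\zeta\,2^k}{128}\left(1-\frac{14}{k}\right)^k\tau_k=\Omega(\zeta2^k)\,\tau_k.$$
By Lemma 4.4, the price is $\Omega(\zeta2^k)=\Omega(\zeta^2/k^2)$, and the depth is $2^{O(k^3)}$. By (3), $\zeta=\Theta(\log n)$ and $k=\Theta(\log\log n)$.

For a prescribed $n$, take the largest $k$ whose instance has at most $n$ jobs. Add isolated jobs that succeed with probability 1 on private machines. Consecutive values of $\zeta$ differ by a bounded factor, so (3) still holds. ∎

In these instances, each job needs a geometrically distributed number of steps on its machine, and the mean of that number is an integer.

**Corollary 4.7.** On the instances of Theorem 4.6,
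$$T^{\rm MASS}=\Omega\!\left(\frac{\log n}{(\log\log n)^2}\right)T^{\rm OPT}.$$
The same lower bound holds for the optimal makespan of the deterministic instance in which every job needs exactly its mean number of steps, even if jobs may be preempted between steps.

*Proof.* The first statement follows from Theorem 4.6 and Proposition 2.1. A schedule for the deterministic instance gives every job mass 1 in precedence order, so it is a mass schedule. ∎

## 5 Open problems

We have shown that precedence constraints can raise the price of obliviousness from $\log n$ to nearly $\log^2n$. Theorem 3.2 shows that the exponent 2 cannot be exceeded at depth $2^{(\log n)^{o(1)}}$. For unrestricted depth it gives only $O(\log^4n)$, and we do not know whether any dependence on the depth is necessary. Our construction ties many chains to a common clock, so it is far from a forest. Is the price $O(\log n)$ for disjoint chains, or for forests? It would also be useful to find a polynomial-time algorithm that matches Theorem 3.2.
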